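# Strict spurious local minima in ℓ1 dictionary learning, from orthogonal to overcomplete dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning is usually carried out by local descent on a non-convex ℓ1 criterion. Under standard sparse models the generating dictionary is a local minimum, and it is natural to ask whether it is the only one, up to signs and permutations. We show that it is not, even with infinitely many noiseless Bernoulli–Gaussian samples from an orthogonal dictionary. With $n$ atoms and at every sparsity level, the criterion can have $e^{\Omega(n\log n)}$ inequivalent strict local minima that recover no atom. With $k$ active atoms per signal and $n$ a large power of two, the worst local minimum costs between $\sqrt{n/(k+256)}$ and $\sqrt{n/k}$ times the optimum. Spurious minima persist for the Lasso criterion with a dimension-free penalty and noise level, for unrolled encoders of any depth, and with polynomially many samples. Finally, we show that they occur for every overcomplete dictionary with a small restricted isometry constant, up to nearly linear sparsity.

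## 1 Introduction

In many applications, the atoms of a learned dictionary are the scientific output. They are read as receptive fields of visual neurons (Olshausen & Field, 1997), waveforms of brain activity (Dupré la Tour et al., 2018), or features of a language model (Bricken et al., 2023). Such readings presume that the optimizer has found the patterns that generated the data.

In the usual model, a signal is $y=Ax$, possibly with noise, where $x\in\mathbb R^n$ is sparse and $A$ belongs to the set $\mathcal C$ of $d\times n$ matrices with unit columns. The dictionary is estimated by minimizing over $D\in\mathcal C$ the Lasso criterion

$$G_\lambda(D)=\mathbb E\min_z\ \tfrac12\|y-Dz\|^2+\lambda\|z\|_1, \tag{1}$$

or its noiseless counterpart

$$G(D)=\mathbb E\min\{\|z\|_1: Dz=y\}. \tag{2}$$

The inner problems are convex, but the outer ones are not.

Gribonval & Schnass (2010) proved that an incoherent basis is a local minimum of the empirical version of (2). This was sharpened by Wu & Yu (2018), and extended to overcomplete dictionaries by Geng et al. (2011) and to noisy data by Gribonval et al. (2015). Sun & Huang (2025) characterize the global minimizers of a different criterion, which includes a volume term.

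A descent method needs more than this. Wang et al. (2020) single out a strong form of global identifiability: *every local minimum equals $A$ up to signs and permutations*. For square dictionaries, they prove that $A$ is the only *sharp* local minimum, meaning the only one with linear growth. They also give a model in which $A$ is not a global minimum. To our knowledge, the strong form has remained undecided in the standard models, even when $A$ is orthogonal and $x$ is Bernoulli–Gaussian, where $A$ is a global minimum.

Much of the evidence is favorable. When a single atom of an orthogonal dictionary is sought on the sphere, the landscape is benign (Sun et al., 2017; Bai et al., 2019). Local methods recover the whole dictionary in the experiments of Geng et al. (2011), and Malézieux et al. (2022) observe local minima of comparable quality for unrolled convolutional models. On the other hand, Pali & Schnass (2023) describe failures of a thresholding algorithm in which one atom is duplicated and two others are merged. Plascencia (2026) reports sparse autoencoders that settle on atoms far from the true ones.

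In this work, we show that strong global identifiability fails in the standard models. Our local minima have no unused or duplicated atom. They are obtained by mixing the true atoms with a sparse orthogonal matrix whose zeros obstruct every small rotation. In Section 2, we construct this matrix, prove local optimality, and determine the value of the worst local minimum. In Section 3, we treat the Lasso, noise, unrolled encoders and finite samples. In Section 4, we extend the construction to overcomplete dictionaries.

## 2 Spurious local minima for orthogonal dictionaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma=\sqrt{2/\pi}$. We set $\operatorname{sgn}0=0$. Two dictionaries are *equivalent* if they differ by signs and a permutation of the columns. A local minimum is *spurious* if its value exceeds that of $A$. In Sections 2 and 3, $A$ is an $n\times n$ orthogonal matrix. All proofs are in Appendix A.

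**Signal model.** The code $x$ has a random support $S$, on which its entries are independent standard Gaussians. The law of $S$ is invariant under permutations, with

$$\mathbb P(1\in S)=p>0,\qquad \mathbb P(\{1,2\}\subset S)\le p^2 .$$

We put $k=pn$. This covers the *Bernoulli–Gaussian* model, where indices are active independently, and the *$k$-sparse* model, where $S$ is uniform among sets of size $k$.

For $w<n$, let $K=|S\cap\{1,\dots,w\}|$ and

$$\mu=\mathbb E\sqrt{K/w},\qquad \kappa=\mathbb P(K=0,\ w+1\in S).$$

We have $\kappa>0$ in the Bernoulli–Gaussian model whenever $0<p<1$, and in the $k$-sparse model whenever $1\le k\le n-w$.

**Study of a sparse rotation.** Let $\mathbb F$ be the field with 32 elements and $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ its trace. Put

$$\psi(s)=(-1)^{\operatorname{Tr}s},\qquad H_0=\ker\operatorname{Tr},\qquad \ell(s)=s+\operatorname{Tr}s .$$

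Since $\operatorname{Tr}1=1$, the map $\ell$ is additive, with image $H_0$ and kernel $\{0,1\}$. Throughout the paper, $m\ge1$ is an integer and

$$w=32^m,\qquad b=16w .$$

We define a $b\times b$ matrix, with rows and columns indexed by $\mathbb F^m\times H_0$, by

$$U_{(a,t),(c,t')}=w^{-1/2}\,\psi(a\cdot c)\,\mathbf 1\{t+t'=\ell(a\cdot c)\}. \tag{3}$$

Each row and column has $w$ nonzero entries, all equal to $\pm w^{-1/2}$.

**Proposition 2.1.** *The matrix $U$ is orthogonal. If $\Delta$ vanishes wherever $U$ does, then $X=\Delta U^\top$ satisfies*

$$\operatorname{tr}(X^2)\ge-\tfrac25\|X\|_F^2 .$$

An infinitesimal rotation has $\operatorname{tr}(X^2)=-\|X\|_F^2$. Proposition 2.1 therefore says that a perturbation which keeps the zeros of $U$ is far from a rotation. What matters below is that $2/5<1/2$.

Up to scale, $U$ is a weighing matrix. Obtaining such patterns as quotients of a finite geometry by an involution is classical (Hughes, 1978), and a related notion of rigidity is the defect of a unitary matrix (Tadej & Życzkowski, 2008). The quantitative estimate above rests on Weil's bounds for character sums.

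Suppose that $b$ divides $n$, and partition $\{1,\dots,n\}$ into blocks of size $b$. Let $W$ act as $U$ on every block. Our candidate is

$$D_W=AW^\top .$$

Each of its atoms has correlation at most $w^{-1/2}$ with each true atom. For a matrix $\Delta$, let $\Delta^{\rm off}$ keep only the entries at which $W$ vanishes.

**Lemma 2.2.** *Let $D\in\mathcal C$ with $\|D-D_W\|\le1/100$, and put $X=D^{-1}D_W-I$. Then $\|X\|\le2\|D-D_W\|$, $\|D-D_W\|_F\le1.01\|X\|_F$, and*

$$\operatorname{tr}X\ge0.03\,\|X\|_F^2-21\,\|(XW)^{\rm off}\|_F^2 .$$

**Local optimality.** By convexity of the ℓ1 norm, $G(D)-G(D_W)$ is at least a multiple of $\operatorname{tr}X$, plus a first-order cost for filling the zeros of $W$. Near $D_W$, this cost dominates the negative term in Lemma 2.2.

**Theorem 2.3.** *Assume that $b$ divides $n$ and $\kappa>0$. Every $D\in\mathcal C$ with $\|D-D_W\|\le\kappa/(100\mu)$ satisfies*

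$$G(D)\ge G(D_W)+\frac{\gamma\mu}{40}\|D-D_W\|_F^2 .$$

*If $pw\le1/2$, this radius is at least $1/(200\sqrt w)$. Moreover, $G(D_W)=\gamma n\mu$ and $\min G=G(A)=\gamma np$, with*

$$\frac{G(D_W)}{G(A)}>1,\qquad \frac{G(D_W)}{G(A)}\ge\sqrt{\frac w{1+pw}} .$$

*Varying the partition gives at least $((n/b)!)^{b-1}$ inequivalent strict spurious local minima.*

With $w=32$, Theorem 2.3 gives $e^{\Omega(n\log n)}$ spurious minima along the multiples of 512, for every Bernoulli parameter $p\in(0,1)$. The guaranteed growth is quadratic, which is consistent with the uniqueness of the sharp minimum proved by Wang et al. (2020).

Two natural remedies fail. Since $D_W$ is orthogonal, it remains a strict local minimum if the search is restricted to the orthogonal group. The proof also shows that replacing any one atom of $D_W$ by an arbitrary unit vector cannot decrease $G$.

**The worst local minimum.** Letting $w$ grow makes these minima almost as bad as a local minimum can be.

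**Proposition 2.4.** *Every local minimum $D$ of finite value satisfies*

$$G(D)\le\sqrt{n/k}\ G(A).$$

*Let $n\ge512$ be a power of two. In the Bernoulli–Gaussian model with $0<p<1$, and in the $k$-sparse model with $1\le k\le15n/16$, some strict local minimum satisfies*

$$G(D)\ge\sqrt{n/(k+256)}\ G(A).$$

The bounds match, including the constant, as $k\to\infty$. The upper bound equals $\gamma n\sqrt p$, which also bounds $G$ on the whole orthogonal group. A strict local minimum can thus be asymptotically the worst orthogonal dictionary.

When $pw$ is large, the certified radius is very small. This is not needed to reach the right order. For $n$ as above and $1/n\le p\le1/64$, take the largest admissible $w$ with $pw\le1/2$. Then $w\ge1/(256p)$, the ratio is at least $\frac1{20}\sqrt{n/k}$, and the radius is at least $1/(200\sqrt w)$.

## 3 Spurious local minima in practice

Practical methods use a positive penalty, noisy data, an approximate encoder and a finite sample. We consider these in turn. In this section, $b$ divides $n$ and $pw\le1/2$.

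**Penalty and noise.** Let $y=Ax+\nu g$, where $g$ is an independent standard Gaussian vector.

**Theorem 3.1.** *Assume that $0<\lambda\le10^{-4}/\sqrt w$ and $\nu^2\le\min(\lambda^2/4,\ 10^{-4}p\lambda)$. Every $D\in\mathcal C$ with $\|D-D_W\|\le\lambda/2$ satisfies*

$$G_\lambda(D)\ge G_\lambda(D_W)+\frac{\lambda p\sqrt w}{160}\|D-D_W\|_F^2 .$$

*Moreover, $G_\lambda(D_W)\ge\frac{\sqrt w}4G_\lambda(A)>G_\lambda(A)$.*

The constants are not optimized. The conditions on the penalty, the noise and the radius do not involve $n$.

**Unrolled and learned encoders.** An encoder $z_\vartheta(D,y)$ replaces the inner minimization and leads to the loss

$$L(D,\vartheta)=\mathbb E\big[\tfrac12\|y-Dz_\vartheta(D,y)\|^2+\lambda\|z_\vartheta(D,y)\|_1\big].$$

Let $\operatorname{ST}_\lambda$ denote soft-thresholding.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that $z_{\vartheta_0}(D_W,y)=\operatorname{ST}_\lambda(D_W^\top y)$. Then, for every $\vartheta$ and every $D\in\mathcal C$ with $\|D-D_W\|\le\lambda/2$,*

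$$L(D,\vartheta)\ge L(D_W,\vartheta_0)+\frac{\lambda p\sqrt w}{160}\|D-D_W\|_F^2 .$$

This applies to soft-thresholding autoencoders, tied or untied. It also applies to the unrolled criterion of Malézieux et al. (2022), whose encoder runs $N\ge1$ iterations of ISTA with step $1/\|D\|^2$. These encoders can also be exact at $A$, so the minimum is spurious at every depth.

**Finite samples.** Call a compact set $\mathcal K\subset\mathcal C$ a *trap* for a criterion if the criterion attains its minimum over $\mathcal K$, and this minimum is strictly below its infimum over the boundary of $\mathcal K$. A minimizer is then a local minimum, and no continuous non-increasing path starting from it can leave $\mathcal K$.

**Corollary 3.3.** *Let $\widehat G$ be the empirical version of (2) on $T$ independent noiseless samples, and let $0<\varepsilon\le1/(200\sqrt w)$. With probability at least $1-410\,n^{3/2}/(\varepsilon\sqrt{pT})$, the set $\{D\in\mathcal C:\|D-D_W\|_F\le\varepsilon\}$ is a trap for $\widehat G$.*

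## 4 Application to overcomplete dictionaries

We now let $A\in\mathcal C$ be rectangular, and take $y=Ax$ in the $k$-sparse model. Recall that $A$ has the restricted isometry property $\mathrm{RIP}(r,\delta)$ if $\|A_J^\top A_J-I\|\le\delta$ for every set $J$ of at most $r$ columns.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Suppose that $A$ satisfies $\mathrm{RIP}(r,\delta)$ with*

$$r=2^{14}wk\le n,\qquad \delta=\frac{c}{w^2\sqrt{\log n}} .$$

*Then $G$ has at least $(\lfloor n/b\rfloor!)^{b-1}$ inequivalent local minima $D$, each of which minimizes $G$ over a trap and satisfies*

$$G(D)\ge0.9\sqrt w\ G(A).$$

*All but $n\bmod b$ atoms of $D$ have correlation at most $2/\sqrt w$ with every atom of $A$.*

A Gaussian matrix with normalized columns meets the assumption with high probability when $n\ge d\ge Cw^5k\log^2n$ (Foucart & Rauhut, 2013, Theorem 9.2). Spurious minima therefore exist for all $k\le c'd/\log^2n$. Their suboptimality factor tends to infinity when $k=o(d/\log^2n)$.

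Theorem 2.3 controls the perturbations that keep each block of atoms in its span. The next proposition shows that leaving these spans has a first-order cost. Its proof builds dual certificates whose correlation with the codes is prescribed, an idea used by Geng et al. (2011) at the true dictionary.

**Proposition 4.2.** *Under the assumptions of Theorem 4.1, there is $\varepsilon_0>0$ with the following property. Partition $\{1,\dots,n\}$ into blocks $B$ of size at most $b$. Let $R$ be block diagonal with singular values in $[1/2,2]$. Let $E\in\mathbb R^{d\times n}$ satisfy $A_B^\top E_B=0$ for every block, and $\|E\|_F\le\varepsilon_0$. Then*

$$\mathbb E\min\{\|z\|_1:(A+E)Rz=Ax\}\ \ge\ \mathbb E\|R^{-1}x\|_1+\frac{\delta k}{2n}\|E\|_F .$$

## 5 Conclusion

The ℓ1 criterion does not have the strong form of global identifiability, even for orthogonal dictionaries and noiseless Bernoulli–Gaussian data. Its local minima can miss every atom and can lose asymptotically the whole benefit of sparsity. Spurious minima also arise for the Lasso, for unrolled encoders and for overcomplete dictionaries. A recovery guarantee for descent on these criteria must therefore use the initialization or some non-local mechanism.

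We have not shown that a random initialization reaches these minima. Our smallest example has 512 atoms, and the learned dictionary has as many atoms as the true one. The smallest dimension with a spurious minimum, and the existence of traps under overparameterization, are left open.

## References

- Y. Bai, Q. Jiang, J. Sun. Subgradient descent learns orthogonal dictionaries. *ICLR*, 2019.
- T. Bricken et al. Towards monosemanticity: decomposing language models with dictionary learning. *Transformer Circuits Thread*, 2023.
- E. Candès. The restricted isometry property and its implications for compressed sensing. *C. R. Mathématique*, 346, 2008.
- T. Dupré la Tour, T. Moreau, M. Jas, A. Gramfort. Multivariate convolutional sparse coding for electromagnetic brain signals. *NeurIPS*, 2018.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- Q. Geng, H. Wang, J. Wright. On the local correctness of ℓ1-minimization for dictionary learning. arXiv:1101.5672, 2011.
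- R. Gribonval, R. Jenatton, F. Bach. Sparse and spurious: dictionary learning with noise and outliers. *IEEE Trans. Inf. Theory*, 61, 2015.
- R. Gribonval, K. Schnass. Dictionary identification: sparse matrix-factorization via ℓ1-minimization. *IEEE Trans. Inf. Theory*, 56, 2010.
- D. Hughes. Biplanes and semi-biplanes. In *Combinatorial Mathematics*, Lecture Notes in Mathematics 686, 1978.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- R. Lidl, H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.
- B. Malézieux, T. Moreau, M. Kowalski. Understanding approximate and unrolled dictionary learning for pattern recovery. *ICLR*, 2022.
- B. Olshausen, D. Field. Sparse coding with an overcomplete basis set: a strategy employed by V1? *Vision Research*, 37, 1997.
- M.-C. Pali, K. Schnass. Dictionary learning: from local towards global and adaptive. *Information and Inference*, 12, 2023.
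- A. Plascencia. A dominant diffuse phase in the sparse autoencoder phase diagram. arXiv:2609.10299, 2026.
- W. Schmidt. *Equations over Finite Fields: An Elementary Approach*. Lecture Notes in Mathematics 536, 1976.
- J. Sun, Q. Qu, J. Wright. Complete dictionary recovery over the sphere I. *IEEE Trans. Inf. Theory*, 63, 2017.
- Y. Sun, K. Huang. Global identifiability of overcomplete dictionary learning via L1 and volume minimization. *ICLR*, 2025.
- W. Tadej, K. Życzkowski. Defect of a unitary matrix. *Linear Algebra Appl.*, 429, 2008.
- Y. Wang, S. Wu, B. Yu. Unique sharp local minimum in ℓ1-minimization complete dictionary learning. *JMLR*, 21, 2020.
- S. Wu, B. Yu. Local identifiability of ℓ1-minimization dictionary learning: a sufficient and almost necessary condition. *JMLR*, 18, 2018.

## A Proofs of theoretical results

### A.1 Proof of Proposition 2.1

We use two cases of Weil's bounds. For $s\in\mathbb F^*$ and a nontrivial multiplicative character $\chi$, extended by $\chi(0)=0$,

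$$\Big|\sum_{\tau\ne0}\psi(\tau+s/\tau)\Big|\le2\sqrt{32},\qquad \Big|\sum_{\tau\ne0}\chi(1+s/\tau)\psi(\tau)\Big|\le2\sqrt{32}. \tag{4}$$

The first is the Kloosterman bound (Lidl & Niederreiter, 1997, Theorem 5.45). The second is the bound for mixed sums (Schmidt, 1976, Chapter II, Theorem 2G). It is applied to the multiplicative argument $(\tau+s)\tau^{30}$, which has two distinct roots, one of them simple, and to the additive argument $\tau$.

**Orthogonality.** Put $e=a+a'$. The inner product of rows $(a,t)$ and $(a',t')$ is

$$\frac1w\sum_c\psi(e\cdot c)\,\mathbf 1\{t+t'=\ell(e\cdot c)\}.$$

If $e=0$, this equals $\mathbf 1\{t=t'\}$. Otherwise $e\cdot c$ is equidistributed on $\mathbb F$. The two preimages of $t+t'$ under $\ell$ differ by 1 and have opposite values of $\psi$, so the sum vanishes.

This also shows that two rows with $a\ne a'$ have overlapping supports. Hence the bipartite graph of the nonzero entries of $U$ is connected.

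**The quadratic form.** Write $\Delta_{(a,t),(c,t')}=f(a,c,t)\,U_{(a,t),(c,t')}$, so that $\|X\|_F^2=\|f\|^2/w$. With $e=a+a'$,

$$X_{(a,t),(a',t')}=\frac1w\sum_cf(a,c,t)\,\psi(e\cdot c)\,\mathbf 1\{t+t'=\ell(e\cdot c)\}.$$

Let $\theta(s)=\psi(s)\mathbf 1\{\ell(s)=0\}$. Then

$$\operatorname{tr}(X^2)=\frac1{w^2}\sum_{a,e,c,c',t}f(a,c,t)\,f\big(a+e,c',t+\ell(e\cdot c)\big)\,\theta\big(e\cdot(c+c')\big).$$

Let $H_1=H_0+1$. The annihilator of $H_0$ for the pairing $\psi(\sigma t)$ is $\{0,1\}$. This gives three facts:

- The functions $t\mapsto\psi(\sigma t)/4$, for $\sigma\in H_0$, form an orthonormal basis of $\mathbb R^{H_0}$.
- For $\sigma\in H_0$, we have $\psi(\sigma\ell(s))=\psi(\sigma s)$.
- We have $\theta(s)=\frac1{16}\sum_{\tau\in H_1}\psi(\tau s)$.

Define

$$g_\sigma(a,\xi)=\frac1{4\sqrt w}\sum_{c,t}f(a,c,t)\,\psi(\xi\cdot c+\sigma t).$$

By Parseval's identity, $\sum_{\sigma\in H_0}\|g_\sigma\|^2=\|f\|^2$. Summing over $t$, and then over $c$ and $c'$, gives

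$$\operatorname{tr}(X^2)=\frac1w\sum_{\sigma\in H_0}Q_\sigma,\qquad Q_\sigma=\frac1{16}\sum_{\tau\in H_1}\sum_{a,e}g_\sigma\big(a,(\sigma+\tau)e\big)\,g_\sigma(a+e,\tau e).$$

It suffices to prove $Q_\sigma\ge-\frac25\|g_\sigma\|^2$. Note that $\tau$ and $\sigma+\tau$ are nonzero, that $\mathbf 1_{H_1}=(1-\psi)/2$, and that $(1+2\sqrt{32})/32<2/5$.

*Case $\sigma=0$.* With $\xi=\tau e$, the inner sum is $\sum_{a,\xi}g_0(a,\xi)g_0(a+\xi/\tau,\xi)$. For each $\xi$, we obtain the quadratic form of an average of translations. Additive characters diagonalize it, with eigenvalues of the form

$$\frac1{16}\sum_{\tau\in H_1}\psi(s/\tau),\qquad s\in\mathbb F .$$

This equals 1 if $s=0$. Otherwise it equals $\frac1{32}\big(-1-\sum_{\tau\ne0}\psi(\tau+s/\tau)\big)$, which has modulus below $2/5$ by (4).

*Case $\sigma\ne0$.* Define $h$ by $h(\sigma a+\xi,\xi)=g_\sigma(a,\xi)$, so that $\|h\|=\|g_\sigma\|$. Both factors in the inner sum then have the same first argument $\zeta=\sigma a+(\sigma+\tau)e$. With $\xi=\tau e$, this sum becomes

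$$\sum_{\zeta,\xi}h\big(\zeta,(1+\sigma/\tau)\xi\big)\,h(\zeta,\xi).$$

The dilations of $\xi$ form a unitary representation of the abelian group $\mathbb F^*$. Their average over $\tau\in H_1$ is therefore normal, with eigenvalues of the form

$$\frac1{16}\sum_{\tau\in H_1}\chi(1+\sigma/\tau).$$

This equals 1 for the trivial character. Otherwise it equals $\frac1{32}\big(-1-\sum_{\tau\ne0}\chi(1+\sigma/\tau)\psi(\tau)\big)$, which has modulus below $2/5$ by (4). ∎

### A.2 Proof of Lemma 2.2

Write $D=D_W(I+Y)$ and $\varepsilon=\|Y\|\le1/100$. Then $I+X=(I+Y)^{-1}$, so $Y=-X(I+Y)$. This gives $\|X\|\le2\varepsilon$ and

$$(1-\varepsilon)\|X\|_F\le\|Y\|_F\le(1+\varepsilon)\|X\|_F .$$

The columns of $I+Y$ have unit norm, so $\operatorname{tr}Y=-\frac12\|Y\|_F^2$. From $X=-Y+X^2(I+Y)$ we obtain

$$\operatorname{tr}X=\tfrac12\|Y\|_F^2+\operatorname{tr}(X^2)+\operatorname{tr}(X^2Y)\ge(\tfrac12-2\varepsilon)\|X\|_F^2+\operatorname{tr}(X^2).$$

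Split $X=X_1+X_2$ with $X_2=(XW)^{\rm off}W^\top$. This decomposition is orthogonal. Proposition 2.1 applies to each diagonal block of $X_1$, and hence

$$\operatorname{tr}(X^2)\ge-\tfrac25\|X_1\|_F^2-2\|X_1\|_F\|X_2\|_F-\|X_2\|_F^2\ge-\tfrac9{20}\|X\|_F^2-21\|X_2\|_F^2 .$$

The claim follows from $\frac12-\frac2{100}-\frac9{20}=0.03$. ∎

### A.3 Proof of Theorem 2.3

**Moments.** We have $K/w\le\sqrt{K/w}\le K/\sqrt w$, $\mathbb EK=pw$ and $\mathbb EK^2\le pw+(pw)^2$. Hölder's inequality gives $\mathbb E\sqrt K\ge(\mathbb EK)^{3/2}(\mathbb EK^2)^{-1/2}$. With a union bound for $\kappa$, these yield

$$p(1-pw)\le\kappa\le p\le\mu\le p\sqrt w,\qquad \mu\ge p\sqrt{\frac w{1+pw}} . \tag{5}$$

By permutation invariance, $\mathbb P(K=1)\ge w\kappa>0$, so $\mu>p$. By (5), the radius $\kappa/(100\mu)$ is at most $1/100$. It is at least $1/(200\sqrt w)$ when $pw\le1/2$.

**Values.** A singular $D$ has $G(D)=\infty$. For invertible $D$, let $q_j$ be the rows of $D^{-1}A$. Then

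$$G(D)=\sum_j\mathbb E|\langle q_j,x\rangle|=\gamma\sum_j\mathbb E\|(q_j)_S\| .$$

This gives $G(A)=\gamma np$ and $G(D_W)=\gamma n\mu$. For any $q\ne0$, we have $\mathbb E\|q_S\|\ge\mathbb E\|q_S\|^2/\|q\|=p\|q\|$. Also $\|q_j\|\ge1$, because $\langle q_j,A^\top d_j\rangle=1$ for the $j$-th column $d_j$ of $D$. Thus $A$ is a global minimum.

**Growth.** Let $D\in\mathcal C$ be invertible, $X=D^{-1}D_W-I$ and $\Delta=XW$. Then $D^{-1}A=W+\Delta$. Let $W_j$ and $\Delta_j$ denote rows, and let $\Omega_j$ be the support of $W_j$.

The law of $x$ is invariant under signed permutations. The vector $\mathbb E[\operatorname{sgn}(\langle W_j,x\rangle)\,x]$ is therefore fixed by every signed permutation that fixes $W_j$, so it is parallel to $W_j$. Its inner product with $W_j$ shows that it equals $\gamma\mu W_j$.

On the event $S\cap\Omega_j=\emptyset$, the sign vanishes and $\langle W_j+\Delta_j,x\rangle=\langle\Delta_j^{\rm off},x\rangle$. Hence

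$$\begin{aligned}
\mathbb E|\langle W_j+\Delta_j,x\rangle|
&\ge\gamma\mu(1+X_{jj})+\gamma\,\mathbb E\big[\mathbf 1_{S\cap\Omega_j=\emptyset}\,\|(\Delta_j^{\rm off})_S\|\big]\\
&\ge\gamma\mu(1+X_{jj})+\gamma\kappa\|\Delta_j^{\rm off}\|,
\end{aligned}$$

where we again used $\|q_S\|\ge\|q_S\|^2/\|q\|$. Summing over $j$,

$$G(D)-G(D_W)\ge\gamma\mu\operatorname{tr}X+\gamma\kappa\sum_j\|\Delta_j^{\rm off}\| . \tag{6}$$

In the stated ball, $\|\Delta_j^{\rm off}\|\le\|X\|\le\kappa/(50\mu)$. The last term of (6) is then at least $50\gamma\mu\|\Delta^{\rm off}\|_F^2$. Lemma 2.2 gives

$$G(D)-G(D_W)\ge0.03\,\gamma\mu\|X\|_F^2\ge\frac{\gamma\mu}{40}\|D-D_W\|_F^2 .$$

**Counting.** The blocks are determined by the connected components of the nonzero pattern of $A^\top D_W$. Different partitions therefore give inequivalent dictionaries. Split the indices into $b$ fixed groups of size $n/b$. Exactly $((n/b)!)^{b-1}$ partitions have one index from each group in every block.

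**Replacing one atom.** Suppose that an invertible $D\in\mathcal C$ differs from $D_W$ in a single atom. Choose the sign of this atom so that its inner product $t$ with the old atom is positive. Then $\operatorname{tr}X=1/t-1\ge0$, and (6) gives $G(D)\ge G(D_W)$. ∎

### A.4 Proof of Proposition 2.4

Put $\phi(q)=\mathbb E|\langle q,y\rangle|$. Jensen's inequality gives $\phi(q)\le\gamma\sqrt p\,\|q\|$. Let $Q$ be invertible, with rows $q_l$. Normalizing the columns of $Q^{-1}$ gives a dictionary of value

$$\sum_l\phi(q_l)\,\|Q^{-1}e_l\| .$$

Let $D$ be a local minimum of finite value, $Q=D^{-1}$, and $Q_t=Q+te_jd_j^\top$ for $t>0$. Then

$$\|Q_t^{-1}e_l\|=1-t\langle d_j,d_l\rangle^2+O(t^2),\qquad \phi(q_j+td_j)\le\phi(q_j)+t\phi(d_j).$$

Letting $t\to0$, local optimality yields

$$\phi(q_j)\le\sum_l\phi(q_l)\langle d_j,d_l\rangle^2\le\phi(d_j)\le\gamma\sqrt p .$$

Thus $G(D)\le\gamma n\sqrt p=\sqrt{n/k}\,G(A)$.

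For the lower bound, take the largest $w=32^m$ with $16w\le n$. Then $b$ divides $n$, $n/256\le w\le n/16$, and $\kappa>0$. Theorem 2.3 gives a ratio of at least $(1/w+p)^{-1/2}\ge\sqrt{n/(k+256)}$. ∎

### A.5 Proof of Theorem 3.1 and Corollary 3.2

Keep $X$, $\Delta$ and $\Omega_j$ as above. By Lemma 2.2, $\|X\|\le\lambda\le1/50$. Put $\xi=A^\top y$ and $v=W\xi$.

Let $\operatorname{clip}$ be the projection onto $[-\lambda,\lambda]^n$, and define

$$\mathcal H(v)=\max_{\|\rho\|_\infty\le\lambda}\ \langle\rho,v\rangle-\tfrac12\|\rho\|^2 .$$

This function is convex, its gradient is $\operatorname{clip}$, and $G_\lambda(D_W)=\mathbb E\mathcal H(v)$.

**A dual bound.** Let $\rho=\operatorname{clip}(v+Xv)$ and $u=D_W(I+X)^\top\rho$, so that $D^\top u=\rho$. For every $z$,

$$\tfrac12\|y-Dz\|^2+\lambda\|z\|_1\ge\langle u,y\rangle-\tfrac12\|u\|^2=\mathcal H(v+Xv)-\langle\rho,X\rho\rangle-\tfrac12\|X^\top\rho\|^2 .$$

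Put $\rho^0=\operatorname{clip}(v)$ and $\eta=\rho-\rho^0$. Since $\mathcal H$ is convex with a 1-Lipschitz gradient,

$$\mathcal H(v+Xv)\ge\mathcal H(v)+\langle\rho^0,Xv\rangle+\tfrac12\|\eta\|^2 .$$

We also have

$$\langle\rho,X\rho\rangle\le\langle\rho^0,X\rho^0\rangle+\|(X+X^\top)\rho^0\|^2+(\tfrac14+\|X\|)\|\eta\|^2,$$

$$\tfrac12\|X^\top\rho\|^2\le\|X^\top\rho^0\|^2+\|X\|^2\|\eta\|^2 .$$

For $j\ne l$, some signed permutation fixes $W_j$ and sends $W_l$ to $-W_l$. Indeed, after sign changes we may assume $W_j\ge0$. By orthogonality, $W_l$ has equally many positive and negative entries in $\Omega_j$. We exchange these entries and flip all signs outside $\Omega_j$.

Thus $(v_j,v_l)$ and $(v_j,-v_l)$ have the same law. It follows that $\mathbb E[\rho^0(v-\rho^0)^\top]=\alpha I$ and $\mathbb E[\rho^0\rho^{0\top}]=\beta I$, where

$$\alpha=\lambda\,\mathbb E(|v_1|-\lambda)_+,\qquad \beta=\mathbb E\min(v_1^2,\lambda^2).$$

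Combining these inequalities gives

$$G_\lambda(D)-G_\lambda(D_W)\ge\alpha\operatorname{tr}X+\tfrac15\mathbb E\|\eta\|^2-5\beta\|X\|_F^2 . \tag{7}$$

**The cost of filling zeros.** Condition on a support $S$ disjoint from $\Omega_j$. Since $\nu\le\lambda/2$, the event $|v_j|\le\lambda/2$ has probability at least $1/2$. On this event,

$$|\eta_j|\ge\min(|\langle\Delta_j,\xi\rangle|,\lambda/2).$$

Condition further on $\xi_{\Omega_j}$. Then $\langle\Delta_j,\xi\rangle$ is Gaussian, with standard deviation at least $s=\|(\Delta_j^{\rm off})_S\|$, and $s\le\lambda$. Whatever its mean, its modulus is at least $s/2$ with probability at least $1/2$. Averaging over $S$ and summing over $j$,

$$\mathbb E\|\eta\|^2\ge\frac\kappa{16}\|\Delta^{\rm off}\|_F^2\ge\frac p{32}\|\Delta^{\rm off}\|_F^2 .$$

With Lemma 2.2, (7) becomes

$$G_\lambda(D)-G_\lambda(D_W)\ge(0.03\alpha-5\beta)\|X\|_F^2+\Big(\frac p{160}-21\alpha\Big)\|\Delta^{\rm off}\|_F^2 . \tag{8}$$

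**Constants.** Let $c_0=10^{-4}$ and $t=\lambda\sqrt w\le c_0$, so that $\nu^2\le c_0pt$. The support meets $\Omega_1$ with probability between $pw/2$ and $pw$. Given such a support, $v_1$ is Gaussian with variance at least $1/w$. Therefore

$$\alpha\ge\lambda\,\frac{pw}2\,\frac{\gamma-c_0}{\sqrt w}\ge\frac{pt}4,\qquad \beta\le\lambda^2pw+\nu^2\le2c_0pt\le8c_0\alpha .$$

Separating signal and noise, and using $\lambda(|s|-\lambda)_+\le s^2$, gives $\alpha\le\lambda\mu+\nu^2\le2c_0p$. The second coefficient in (8) is thus nonnegative, and the first is at least $0.026\alpha$. The right side of (8) is at least

$$\frac\alpha{40}\|D-D_W\|_F^2\ge\frac{pt}{160}\|D-D_W\|_F^2 .$$

Finally, $G_\lambda(D_W)\ge n\alpha\ge n\lambda p\sqrt w/4$. Taking $z=x$ shows that $G_\lambda(A)\le n(\lambda\gamma p+\nu^2/2)\le n\lambda p$. This proves Theorem 3.1.

For Corollary 3.2, we always have $L(D,\vartheta)\ge G_\lambda(D)$. Equality holds at $(D_W,\vartheta_0)$, because soft-thresholding solves the Lasso for an orthogonal dictionary. ∎

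### A.6 Proof of Corollary 3.3

On the given set, $\|\Delta_j\|\le2\varepsilon$ for every row. Consider the functions

$$x\mapsto|\langle W_j+\Delta_j,x\rangle|-|\langle W_j,x\rangle|,\qquad \|\Delta_j\|\le2\varepsilon .$$

By symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), the expected supremum of the absolute deviation of their empirical means is at most $8\varepsilon\sqrt{\mathbb E\|x\|^2/T}$. Summing over rows,

$$\mathbb E\sup_D\big|\widehat G(D)-\widehat G(D_W)-G(D)+G(D_W)\big|\le8\varepsilon n\sqrt{pn/T}.$$

On the boundary, Theorem 2.3 gives $G(D)-G(D_W)\ge\gamma p\varepsilon^2/40$. The function $\widehat G$ is continuous on the set, and Markov's inequality concludes the proof, since $320/\gamma<410$. ∎

### A.7 Proof of Proposition 4.2

Below, $C$ denotes absolute constants that do not depend on $c$. Note that $r=2^{10}bk$. Let $P_J$ project onto the span of $A_J$, and put $P_J^\perp=I-P_J$. For disjoint $J,J'$ with $|J|+|J'|\le r$, the RIP gives

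$$\|(A_J^\top A_J)^{-1}-I\|\le2\delta,\qquad \|A_{J'}^\top P_J\|\le2\delta,\qquad \|A_J^\dagger A_{J'}\|\le2\delta . \tag{9}$$

We also use its standard consequence (Candès, 2008, proof of Theorem 1.2): if $\delta\le1/4$ and $|J|\le bk\le r/2$, then every $h$ satisfies

$$\|h_J\|\le\frac{2\delta}{\sqrt{bk}}\|h_{J^c}\|_1+2\|Ah\| . \tag{10}$$

From now on, $J$ is the union of the blocks that meet $S$. Let

$$s=R^{-\top}\operatorname{sgn}(R^{-1}x),\qquad \varepsilon=\|E\|_F .$$

The vector $s$ is supported on $J$, with $\|s_B\|\le2\sqrt b$ and $\|s\|\le2\sqrt{bk}$.

**Step 1: a deterministic bound.** Let $z$ be optimal, $h=Rz-x$, and $\Phi=\|z\|_1-\|R^{-1}x\|_1$. If no feasible $z$ exists, then $\Phi=\infty$ and the bound (15) below is trivial. Otherwise $Ah=-E(x+h)$. Convexity on the active blocks, and $\|R_B^{-1}h_B\|_1\ge\|h_B\|_1/(2\sqrt b)$ on the others, give

$$\Phi\ge\langle s,h\rangle+\frac{\|h_{J^c}\|_1}{2\sqrt b}. \tag{11}$$

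By (10), for small $c$,

$$\Phi\ge\frac{\|h_{J^c}\|_1}{4\sqrt b}-4\sqrt{bk}\,\|Ah\|,\qquad \|h\|\le2\|h_{J^c}\|_1+2\|Ah\| .$$

Put $\theta=80b\sqrt k\,\varepsilon$, and assume $\theta\le1$. Since $\|Ah\|\le\varepsilon(\|x\|+\|h\|)$, we obtain

$$\Phi\ge\frac{\|h\|}{16\sqrt b}-5\sqrt{bk}\,\varepsilon\|x\| . \tag{12}$$

This proves the proposition when $E=0$. We now assume $E\ne0$.

**Step 2: the bias of the least-squares certificate.** Let $B(i)$ be the block of $i$. Let $\mathcal Z$ be the space of $d\times n$ matrices whose $i$-th column is orthogonal to $A_{B(i)}$ for every $i$. We equip it with the norm

$$[Z]=\max_{|I|\le k}\|Z_I\| .$$

For a block $B\subset J$, let $V_{J,B}$ consist of the columns of $A_J^{\dagger\top}$ indexed by $B$. Since $A_B^\top V_{J,B}=I$, we have $P_B^\perp V_{J,B}=V_{J,B}-V_{B,B}$. Define $M\in\mathcal Z$ by its columns

$$M_i=\frac1{\gamma p}\,\mathbb E\big[x_i\,(V_{J,B}-V_{B,B})\,s_B\big],\qquad B=B(i),$$

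where the integrand is zero if $i\notin S$. We claim that $[M]\le Cb\delta$.

Let $S_0$ be a uniform set of size $k-1$, and let $J_0$ be the union of the blocks it meets. The event $i\notin S_0$ has probability at least $1/2$. Conditionally on it, $S_0\cup\{i\}$ has the law of $S$ given $i\in S$. Thus every nonnegative function $F$ satisfies

$$\mathbb E[F(J)\mid i\in S]\le2\,\mathbb EF(J_0\cup B(i)). \tag{13}$$

Fix $J_0$, a unit vector $v$, and a family $\mathcal B$ of at most $k$ blocks. We show that

$$\sum_{B\in\mathcal B}\|(V_{J_0\cup B,B}-A_B)^\top v\|^2\le C\delta^2 . \tag{14}$$

For $B\subset J_0$, these vectors are disjoint pieces of $((A_{J_0}^\top A_{J_0})^{-1}-I)A_{J_0}^\top v$, whose norm is at most $C\delta$. For the other blocks,

$$V_{J_0\cup B,B}=P_{J_0}^\perp A_B\Gamma_B^{-1},\qquad \Gamma_B=A_B^\top P_{J_0}^\perp A_B .$$

Here $\Gamma_B^{-1}$ is a principal submatrix of $(A_{J_0\cup B}^\top A_{J_0\cup B})^{-1}$, so $\|\Gamma_B^{-1}-I\|\le2\delta$. The corresponding vector in (14) has norm at most $2\delta\|A_B^\top v\|+2\|A_B^\top P_{J_0}v\|$. Summing squares and using (9) proves (14).

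The same bound holds with $J_0=\emptyset$. By (13),

$$|\langle v,M_i\rangle|\le4\sqrt b\ \mathbb E\|(V_{J_0\cup B,B}-V_{B,B})^\top v\|,\qquad B=B(i).$$

Take the ℓ2 norm over any $k$ indices. Each block occurs at most $b$ times, so Minkowski's inequality and (14) give $[M]\le Cb\delta$.

**Step 3: prescribing the bias.** Define a linear map $\mathcal L:\mathcal Z\to\mathcal Z$ by

$$(\mathcal LZ)_i=\mathbb E[P_J\mid i\in S]\,Z_i .$$

For $B=B(i)\not\subset J_0$, we have

$$P_{J_0\cup B}=P_{J_0}+P_{J_0}^\perp A_B\Gamma_B^{-1}A_B^\top P_{J_0}^\perp,$$

and $\|A_B^\top P_{J_0}^\perp Z_i\|=\|A_B^\top P_{J_0}Z_i\|\le2\delta[Z]$. For $B\subset J_0$, we simply have $P_{J_0\cup B}=P_{J_0}$. By (13), every unit $v$ satisfies

$$|\langle v,(\mathcal LZ)_i\rangle|\le2\,\mathbb E|\langle P_{J_0}v,Z_i\rangle|+C\delta[Z]\,\mathbb E\|A_B^\top P_{J_0}^\perp v\| .$$

Splitting the columns into groups of size at most $r$ gives $\|A\|^2\le4n/r$. Each index lies in $J_0$ with probability at most $bk/n$, and so

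$$\mathbb E\|P_{J_0}v\|^2\le2\,\mathbb E\|A_{J_0}^\top v\|^2\le\frac{2bk}n\|A\|^2\le2^{-7}.$$

Minkowski's inequality now yields $[\mathcal LZ]\le(\frac14+C\sqrt b\,\delta)[Z]\le\frac12[Z]$. We can therefore define

$$Z=-(I-\mathcal L)^{-1}\big(M+\delta E/\varepsilon\big),\qquad u=A_J^{\dagger\top}s_J+P_J^\perp Z\operatorname{sgn}(x).$$

Then $[Z]\le Cb\delta\le1$, $A_J^\top u=s_J$, and $\|u\|\le5\sqrt{bk}$.

Flipping the sign of $x$ on a whole block preserves $J$ and flips $s$ on that block. Hence only the block $B(i)$ contributes to $\mathbb E[x_iA_J^{\dagger\top}s_J]$. Flipping single coordinates shows that only $Z_i$ contributes to $\mathbb E[x_iP_J^\perp Z\operatorname{sgn}(x)]$. Consequently,

$$P_{B(i)}^\perp\,\mathbb E[x_iu]=\gamma p\,\big(M+Z-\mathcal LZ\big)_i=-\gamma p\,\delta E_i/\varepsilon .$$

Since $E\in\mathcal Z$, this gives $-\mathbb E\langle u,Ex\rangle=\gamma p\,\delta\varepsilon$.

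**Step 4: feasibility of the certificate.** Let $\mathcal E$ be the event $\|A_{J^c}^\top u\|_\infty\le1/(2\sqrt b)$. Condition on $x$ up to a sign on each block. For an atom $a_l$ with $l\notin J$, the quantity $\langle a_l,u\rangle$ is then a Rademacher sum over the active blocks. Its squared coefficients add up to at most

$$8b\|A_J^\dagger a_l\|^2+2b[Z]^2\le Cb^3\delta^2 .$$

Hoeffding's inequality and a union bound give

$$\mathbb P(\mathcal E^c)\le2n\exp\Big(-\frac1{Cb^4\delta^2}\Big)\le2\,n^{1-1/(Cc^2)} .$$

On $\mathcal E$, inequality (11) implies

$$\Phi\ge\langle u,Ah\rangle\ge-\langle u,Ex\rangle-5\sqrt{bk}\,\varepsilon\|h\| .$$

Add $1-\theta$ times this inequality to $\theta$ times (12). By the choice of $\theta$, the coefficient of $\|h\|$ is nonnegative. On $\mathcal E^c$, use (12) alone. Since $|\langle u,Ex\rangle|\le5\sqrt{bk}\,\varepsilon\|x\|$, both cases give

$$\Phi\ge-\langle u,Ex\rangle-10\sqrt{bk}\,\varepsilon\|x\|\,(\theta+\mathbf 1_{\mathcal E^c}). \tag{15}$$

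Taking expectations and using $\mathbb E\|x\|^2=k$,

$$\mathbb E\Phi\ge\varepsilon k\Big(\frac{\gamma\delta}n-10\sqrt b\,\big(\theta+\mathbb P(\mathcal E^c)^{1/2}\big)\Big).$$

We have $b\le n$ and $\delta\ge cn^{-3}$. A small enough absolute constant $c$ therefore ensures $10\sqrt b\,\mathbb P(\mathcal E^c)^{1/2}\le\delta/(10n)$. Choose $\varepsilon_0$, depending only on $n$, $k$ and $w$, so that $10\sqrt b\,\theta\le\delta/(10n)$. As $\gamma-1/5>1/2$, the proposition follows. ∎

### A.8 Proof of Theorem 4.1

Take $\lfloor n/b\rfloor$ disjoint blocks of size $b$, and make each remaining index a block of size one. Note that $pw\le2^{-14}$.

**Coordinates.** On each block, choose an invertible square matrix $\bar R_B$ with unit columns, and a matrix $E_B$ with $A_B^\top E_B=0$. Normalizing the columns of $(A_B+E_B)\bar R_B$ gives a dictionary $D=(A+E)R\in\mathcal C$.

Conversely, $R_B=A_B^\dagger D_B$ and $E_B=P_B^\perp D_BR_B^{-1}$, and $\bar R_B$ is obtained by normalizing the columns of $R_B$. Thus $(\bar R,E)$ are continuous coordinates on an open subset of $\mathcal C$.

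Put $\rho_0=1/(200\sqrt w)$. Let $\mathcal K$ be the compact set defined by

$$\|\bar R_B-U^\top\|_F\le\rho_0\ \text{ on blocks of size } b,\qquad \bar R_B=1\ \text{ on singletons},\qquad \|E\|_F\le\varepsilon_0 .$$

After decreasing $\varepsilon_0$ if needed, the singular values of $R$ lie in $[1/2,2]$ on $\mathcal K$. On the boundary of $\mathcal K$, one of the defining inequalities is an equality.

**Reduction to blocks.** Define

$$L_B(\bar R_B)=\sum_j\|A_B\bar R_Be_j\|\ \mathbb E|(\bar R_B^{-1}x_B)_j| .$$

Since $\|(A_B+E_B)\bar R_Be_j\|\ge\|A_B\bar R_Be_j\|$, we have $\mathbb E\|R^{-1}x\|_1\ge\sum_BL_B(\bar R_B)$. Proposition 4.2 gives

$$G(D)\ge\sum_BL_B(\bar R_B)+\frac{\delta k}{2n}\|E\|_F\qquad\text{on }\mathcal K. \tag{16}$$

Equality holds when $E=0$, because $z=R^{-1}x$ is then feasible.

**Each block has an interior minimum.** For a block of size $b$, the vector $x_B$ follows the model of Section 2 in dimension $b$. Apply Theorem 2.3 with the identity dictionary. The function $\mathbb E\|\bar R_B^{-1}x_B\|_1$ equals $\gamma b\mu$ at $U^\top$ and is at least this value on the ball of radius $\rho_0$. On the boundary of the ball, it is at least $\gamma b\mu\,(1+\rho_0^2/(40b))$.

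By the RIP, $L_B$ differs from this function by a factor in $[1-\delta,1+\delta]$. For small $c$ we have $\delta\le\rho_0^2/(200b)$. The minimum of $L_B$ on the boundary of the ball then strictly exceeds $L_B(U^\top)$.

By (16), the minimum of $G$ over $\mathcal K$ is attained at a dictionary $D$ with $E=0$ and with each $\bar R_B$ minimizing $L_B$. It is strictly below the infimum of $G$ over the boundary of $\mathcal K$. Hence $\mathcal K$ is a trap.

**Value, correlations and counting.** We have $G(A)\le\mathbb E\|x\|_1=\gamma np$ and $b\le2^{-10}n$. By (5),

$$\frac{G(D)}{G(A)}\ge(1-\delta)(1-2^{-10})\sqrt{\frac w{1+pw}}\ge0.9\sqrt w .$$

An atom of a block of size $b$ has the form $d_j=A_B\bar R_Be_j/\|A_B\bar R_Be_j\|$. By the RIP, $\langle a_i,A_B\bar R_Be_j\rangle$ is within $\rho_0+\delta$ of $U_{ji}$ if $i\in B$, and within $\delta$ of zero otherwise. Therefore $|\langle a_i,d_j\rangle|\le2/\sqrt w$ for every $i$.

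The same estimates show that $|\langle a_i,d_j\rangle|>1/(2\sqrt w)$ exactly on the nonzero pattern of $U$ in each large block, and on the diagonal for singletons. The connected components of this pattern determine the partition. Different partitions thus give inequivalent local minima, and the count in A.3 completes the proof. ∎
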